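\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\hD}{\widehat D}
\newcommand{\hl}{\widehat\lambda}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
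\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{Online Resource Allocation with Random Consumption Vectors:\\
Polylogarithmic Regret Requires Dual Non-Degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online resource allocation with i.i.d.\ requests whose reward and
consumption vector have a bounded joint density. When consumption has finitely
many directions, polylogarithmic regret is known to be compatible with a
non-unique fluid dual price. We prove that this never happens for a bounded joint
density, provided that some optimal price is positive on two resources. If the
dual optimum is not unique, every online policy has regret
$\Omega(T^{1/4}/\sqrt{\log T})$ against the hindsight optimum. This holds for
every such distribution, and the exponent $1/4$ is best possible. More generally,
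polylogarithmic regret is attainable if and only if the dual objective has
second-order growth, up to logarithmic factors, around a unique minimizer.

Near a degenerate capacity the regret can be larger. Suppose that there are
$d\ge2$ resources and that the density is bounded above and below on a convex
support in the open positive orthant. Then some capacity forces regret
$\Omega(T^{1/2-1/(2d+4)})$, and this exponent is also best possible. If the
support is a polytope, the worst-case regret over capacities is $\Theta(\sqrt T)$.
In particular, the square-root rate cannot be improved when the reward and two
consumptions are independent and uniform on $[1,2]$.
\end{abstract}

\section{Introduction}

In online resource allocation, a decision maker with fixed capacities sees a
stream of requests and must accept or reject each one on arrival. A request
offers a reward and asks for some amount of each resource. In air cargo and cloud
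computing these amounts vary separately: weight does not determine volume, and
processor demand does not determine memory demand.

Performance is measured by regret, the expected shortfall from the allocation
that is optimal in hindsight. Simple policies have regret $O(\sqrt T)$ over $T$
periods. With several resources, logarithmic bounds were first proved under
non-degeneracy conditions on the fluid relaxation. Recent work has removed those
conditions in increasingly general models, which raises the question of whether
they are needed at all.

This paper shows that they are needed. We study requests whose reward and
consumption vector have a bounded joint density, and we give a necessary and
sufficient condition for polylogarithmic regret. Up to logarithmic factors, it is
the classical condition of dual uniqueness with second-order growth.

\subsection{Literature review}

For finitely supported requests, \citet{JasinKumar2012} obtain constant regret by
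re-solving a non-degenerate fluid relaxation. For continuous distributions,
\citet{Lueker1998} obtains logarithmic regret with one resource.
\citet{LiYe2022}, \citet{Bray2024}, and \citet{BalseiroBesbesPizarro2024} obtain
logarithmic or nearly logarithmic regret with several resources, under conditions
that include a unique dual price and second-order growth.

A second line of work dispenses with non-degeneracy. Under degeneracy the fluid
value can exceed the hindsight value by order $\sqrt T$, but a suitable policy may
still track the hindsight value closely. Regret is constant for finite supports
\citep{ArlottoGurvich2019,BumpensantiWang2020,VeraBanerjee2021}. It is
$O((\log T)^2)$ for finitely many consumption vectors with reward densities
bounded away from zero \citep{BesbesEtAl2024,JiangMaZhang2025}.
\citet{ChenWang2025} allow continuous consumption vectors and impose no explicit
condition on the fluid solution, but their distributional assumptions imply a
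unique dual price.

The closest work is \citet{Zhang2026a}. There, a random scalar size multiplies
one of finitely many consumption directions, and the dual price may be
non-unique. An exponent $p\ge1$ measures the mass near an acceptance cutoff.
Uniformly over capacities, regret is $O((\log T)^2)$ when $p=1$, and at most
$T^{1/2-1/(2p)}$ up to logarithmic factors when $p>1$. That paper concludes that
dual degeneracy alone does not cause polynomial regret. It leaves open the case
of genuinely random consumption vectors, with several resources critical at once.

\subsection{Main results}\label{subsec:results}

Three examples illustrate what happens in that case. Write $V$ for the reward and
$A\in\R_+^d$ for the consumption vector.

\begin{enumerate}[label=\emph{Example \arabic*.},leftmargin=*,labelindent=1.5em,itemsep=2pt]
\item $A$ is uniform on $[1,2]^2$, and $V-\max(A_1,A_2)$ is uniform on $[0,1]$
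and independent of $A$.
\item $V$, $A_1$, and $A_2$ are independent and uniform on $[1,2]$.
\item $V$ is uniform on $[1,2]$, and $A/V$ is independent of $V$ and uniform on
the unit ball centered at $(3,\dots,3)\in\R^d$.
\end{enumerate}

In each example, the capacity $T\,\E A$ just covers expected demand, and all small
price vectors are dual optimal. The one-resource version of Example~1 has
$O((\log T)^2)$ regret if the reward is size times an independent uniform ratio
\citep{Zhang2026a}. One might hope to find a similarly benign joint density with
two resources. Theorem~\ref{thm:main} shows that none exists. For \emph{every}
bounded joint density, a non-unique dual optimum with two positive prices forces
regret
\[
        \Omega\bigl(T^{1/4}/\sqrt{\log T}\bigr).
\]
We assume no smoothness, no lower bound on the density, and no shape for the
support. Example~1 shows that the exponent is exact.

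The same theorem is quantitative when the dual optimum is unique. We define a
modulus $\Gamma_T$ that is bounded exactly when second-order growth holds, and
that has order $\sqrt T$ when the dual optimum is not unique. The optimal regret,
maximized over horizons up to $T$, lies between the orders
\[
        \sqrt{\Gamma_T/\log T}\qquad\text{and}\qquad \Gamma_T\log T .
\]
Hence regret is polylogarithmic if and only if $\Gamma_T$ is. The upper bound is
attained by re-solving, and it holds against the fluid value. So if any policy
has polylogarithmic regret against hindsight, re-solving has polylogarithmic
regret against the stronger fluid benchmark.

Theorem~\ref{thm:convex} concerns guarantees that are uniform over capacities. In
Example~2, a capacity of order $T^{5/8}$ below expected demand forces regret
$\Omega(\sqrt T)$. The uniform $o(\sqrt T)$ guarantee of \citet{Zhang2026a}
therefore fails for the most basic random consumption vector. Every polytope
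behaves in this way. Among all convex supports in the open positive orthant, the
smallest possible exponent is $\frac12-\frac1{2d+4}$, and Example~3 attains it.

\subsection{Overview of the analysis}

\paragraph{Freeze the policy.}
The hindsight price is a symmetric function of the arrivals. A decision rule that
is nearly correct in one early period therefore stays nearly correct if it is
reused in all later periods. The consumption of this frozen rule fluctuates by
order $\sqrt T$. The real policy must cancel the fluctuation, so it deviates from
the frozen rule about $\sqrt T$ times. When two nearly correct rules disagree on
a request, that request must be nearly indifferent at the hindsight price.

\paragraph{Cheap deviations are scarce while the price is undecided.}
A request is within $\delta$ of indifference at one price with probability
$O(\delta)$. Under a joint density, it is that close at two well-separated prices
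with probability only $O(\delta^2)$. Suppose that the price is still undecided
with $s$ periods left, which has probability about $\sqrt{s/T}$. Finding
$\sqrt T$ deviations among $s$ requests then requires $s\delta^2\approx\sqrt T$.
The expected cost is
\[
        \sqrt{s/T}\cdot\sqrt T\cdot\delta\approx T^{1/4},
\]
whatever the value of $s$. The cost can thus sit on rare paths and at any time
scale. We treat all scales together by weighting each path by the influence of a
single request on the hindsight price.

\paragraph{With two resources, undecided paths still need deviations.}
With one resource, the price is undecided when demand nearly equals capacity, and
then there is little to correct. With two resources, the price changes across a
curve in the plane of excess demands, whereas correction is unnecessary only near
a point. We show that a small square carries a small share of the total weight.

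\subsection{Further related work}

The polynomial lower bounds of \citet{BesbesEtAl2024} and \citet{Zhang2026a}
split the horizon into two halves and apply to particular one-resource families.
We use that device for Theorem~\ref{thm:convex}. \citet{Zhang2026b} uses Bellman
certificates to obtain exact logarithmic factors for the multisecretary problem.
Square-root hindsight regret is known when the distribution may vary with $T$
\citep{ArlottoGurvich2019} and when arrivals are non-stationary
\citep{ArlottoEtAl2026}. We are not aware of a published example with one fixed
bounded i.i.d.\ distribution.

We borrow several general tools. Extracting fair coins from a random variable is
a Bernoulli decomposition; see \citet{AizenmanEtAl2009}. Inequality
\eqref{eq:bessel} is the usual influence bound for monotone functions
\citep{ODonnell2014}. The behavior of sample-average minimizers over a
non-singleton optimal set goes back to \citet{Shapiro1991}. The cap estimates in
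Appendix~\ref{app:convex} are in the spirit of \citet{BaranyLarman1988}.

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:lower}
proves the main lower bound, Section~\ref{sec:upper} proves the corresponding
upper bounds, and Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:convex} treats convex supports.

\section{Model, Assumptions, and Main Results}\label{sec:model}

\subsection{Model and the fluid dual}

There are $d\ge2$ resources with capacity $b\in\R_+^d$. Requests $Z_t=(V_t,A_t)$,
$t=1,\dots,T$, are i.i.d.\ copies of $Z=(V,A)$. After seeing $Z_t$, a policy
chooses $x_t\in\{0,1\}$, subject to $\sum_tA_tx_t\le b$. It knows $T$, $b$, and
the law of $Z$, and it may randomize. The fractional hindsight optimum is
\[
        \OPT_T(b)=\max_{x\in[0,1]^T}\Bigl\{\sum_tV_tx_t:\sum_tA_tx_t\le b\Bigr\}
        =\min_{\lambda\ge0}\hD(\lambda),
\]
where $\hD(\lambda)=b\cdot\lambda+\sum_t(V_t-A_t\cdot\lambda)^+$. The optimal
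regret is
\[
        \Reg_T^*(b)=\inf\E\Bigl[\OPT_T(b)-\sum_tV_tx_t\Bigr],
\]
with the infimum over online policies. A basic solution has at most $d$
fractional variables, so the binary benchmark changes regret by $O(1)$.

Let $\rho\in(0,\infty)^d$ be a per-period capacity. Define
\[
        f(\lambda)=\E(V-A\cdot\lambda)^+,\qquad
        D(\lambda)=\rho\cdot\lambda+f(\lambda),\qquad
        F(\rho)=\min_{\lambda\ge0}D(\lambda).
\]
Then $F(\rho)$ is the fluid value, and $\E\,\OPT_T(T\rho)\le TF(\rho)$. The set
$\Lambda$ of minimizers of $D$ over $\R_+^d$ is compact and convex.

For $z=(v,a)$, the loss of decision $x$ at price $\lambda$ is
\[
        \ell(z,x,\lambda)=(v-a\cdot\lambda)^+-x\,(v-a\cdot\lambda)\ge0 .
\]
If $L=b-\sum_tA_tx_t$ is the leftover capacity, then for every $\lambda$,
\begin{equation}
        \hD(\lambda)-\sum_tV_tx_t=\lambda\cdot L+\sum_t\ell(Z_t,x_t,\lambda).
        \label{eq:identity}
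\end{equation}
We also use the Jensen gap
\[
        J(z;\lambda,\lambda')=(v-a\cdot\lambda)^++(v-a\cdot\lambda')^+
        -2\bigl(v-a\cdot\tfrac{\lambda+\lambda'}2\bigr)^+ .
\]
It equals $\min(|v-a\cdot\lambda|,|v-a\cdot\lambda'|)$ when the two margins have
opposite signs, and it is zero otherwise. Hence $J$ does not increase when
$[\lambda,\lambda']$ is replaced by a subsegment, and
\begin{equation}
        \ell(z,x,\lambda)+\ell(z,x,\lambda')\ge J(z;\lambda,\lambda'),
        \qquad x\in\{0,1\}.
        \label{eq:conflict}
\end{equation}
We write $|\cdot|$ for the Euclidean norm and $e_j$ for a coordinate vector.
Positive constants $c,C$ may change from line to line. They depend on the
instance, but not on $T$ or on the policy.

\subsection{Assumptions and the growth modulus}

\begin{assumption}[Bounded joint density]\label{ass:density}
The request $Z$ takes values in $[0,\bar z]^{d+1}$ for some $\bar z<\infty$ and
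has a bounded Lebesgue density.
\end{assumption}

\begin{assumption}[Two priced resources]\label{ass:two}
Some $\lambda^*\in\Lambda$ has at least two positive coordinates.
\end{assumption}

Assumption~\ref{ass:density} makes $f$ differentiable, with
$\nabla f(\lambda)=-\E[A\1\{V>A\cdot\lambda\}]$. Assumption~\ref{ass:two} says
that $\Lambda$ does not lie in a coordinate axis. It cannot be dropped: adding
slack resources to Example~2 of \citet{Zhang2026a} gives a bounded joint density
with non-unique prices and $O((\log T)^2)$ regret.

Fix $\lambda^*$ as in Assumption~\ref{ass:two}, and let
$\mathcal P=\{\lambda\ge0:\rho\cdot\lambda\le2\bar z\}$. Comparison with
$\lambda=0$ shows that $\mathcal P$ contains the optimal prices for every
capacity $\rho'\ge\rho/2$.

\begin{definition}[Growth modulus]
For $T\ge1$, let
\begin{equation}
        \Gamma_T=\max_{\lambda\in\mathcal P\setminus\{\lambda^*\}}
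        \frac{|\lambda-\lambda^*|^2}
        {D(\lambda)-F(\rho)+T^{-1/2}|\lambda-\lambda^*|}.
        \label{eq:gamma}
\end{equation}
\end{definition}

The ratio tends to zero at $\lambda^*$, so the maximum exists. The modulus is
nondecreasing in $T$ and satisfies $c\le\Gamma_T\le C\sqrt T$. If
$D(\lambda)-F(\rho)\asymp|\lambda-\lambda^*|^{p+1}$ with $p\ge1$, then
$\Gamma_T\asymp T^{1/2-1/(2p)}$.

\subsection{Main regret bounds}

\begin{theorem}[Non-degeneracy is necessary]\label{thm:main}
Suppose that Assumptions~\ref{ass:density} and~\ref{ass:two} hold.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em]
\item If $\Lambda$ is not a singleton and $|b_T-T\rho|=O(\sqrt T)$, then for all
large $T$,
\[
        \Reg_T^*(b_T)\ge c\,\frac{T^{1/4}}{\sqrt{\log T}} .
\]
\item Whether or not $\Lambda$ is a singleton, for all $T\ge2$,
\[
        c\sqrt{\frac{\Gamma_T}{\log T}}-C
        \le\max_{n\le T}\Reg_n^*(n\rho)\le C\,\Gamma_T\log T .
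\]
Moreover, with capacity $T\rho$, the re-solving policy of
Section~\ref{subsec:resolve} earns at least $TF(\rho)-C\,\Gamma_T\log T$ in
expectation.
\end{enumerate}
\end{theorem}

\begin{corollary}[Characterization of polylogarithmic regret]\label{cor:iff}
Under Assumptions~\ref{ass:density} and~\ref{ass:two}, the following are
equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=1pt]
\item $\Reg_T^*(T\rho)=O((\log T)^k)$ for some $k$.
\item For some $k\ge0$ and all $\lambda\ge0$ close to $\lambda^*$,
\[
        D(\lambda)-F(\rho)\ge
        \frac{c\,|\lambda-\lambda^*|^2}{(\log(1/|\lambda-\lambda^*|))^{k}} .
\]
In particular, the dual optimum is unique.
\item The re-solving policy earns $TF(\rho)-O((\log T)^k)$ for some $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Write $x=|\lambda-\lambda^*|$. Under (i), Theorem~\ref{thm:main}(b) makes
$\Gamma_T$ polylogarithmic. Taking $T=\lceil x^{-4}\rceil$ in \eqref{eq:gamma}
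gives $D(\lambda)-F(\rho)\ge x^2/\Gamma_T-x^3$, which is (ii). Under (ii), the
ratio in \eqref{eq:gamma} is at most $1$ for $x\le T^{-1/2}$ and at most
$C(\log T)^k$ otherwise. Theorem~\ref{thm:main}(b) then gives (iii), and (iii)
implies (i).
\end{proof}

\begin{corollary}[Capacity equal to mean demand]
Suppose that Assumption~\ref{ass:density} holds and that $V$ is bounded away from
zero. If $b_T=T\,\E A+O(\sqrt T)$, then
$\Reg_T^*(b_T)=\Omega(T^{1/4}/\sqrt{\log T})$.
\end{corollary}

\begin{proof}
For $\rho=\E A$, we have $D\ge\E V$, with equality for all small $\lambda\ge0$.
Apply Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proposition}[The exponent $1/4$ is attained]\label{prop:quarter}
In Example~1, $\Reg_T^*(T\,\E A)=O(T^{1/4}(\log T)^{3/4})$.
\end{proposition}

Adding slack resources gives such an example for every $d\ge2$. Thus neither the
exponent in Theorem~\ref{thm:main}(a) nor the power of $\Gamma_T$ in the lower
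bound of part~(b) can be raised. The last result lets the capacity vary freely
with $T$.

\begin{theorem}[Worst-case capacities for convex supports]\label{thm:convex}
Suppose that the support $\mathcal S$ of $Z$ is a compact convex subset of
$(0,\infty)^{d+1}$, and that $Z$ has a density bounded above and below by
positive constants on $\mathcal S$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.2em,itemsep=1pt]
\item There are capacities $b_T=T\,\E A-o(T)$ with
$\Reg_T^*(b_T)=\Omega(T^{1/2-1/(2d+4)})$.
\item If $\mathcal S$ is a polytope, then
$\sup_b\Reg_T^*(b)=\Theta(\sqrt T)$.
\item In Example~3, $\sup_b\Reg_T^*(b)=O(T^{1/2-1/(2d+4)}(\log T)^2)$.
\end{enumerate}
\end{theorem}

\subsection{Proof roadmap}

Section~\ref{subsec:coins} extracts fair coins from the arrivals. Their sum acts
as a shift in the capacity of one resource. Section~\ref{subsec:response} shows
that if a shift of order $\sqrt T$ moves the hindsight price by $r$, then regret
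is at least of order $(r\sqrt T/\log T)^{1/2}$.
Sections~\ref{subsec:nonunique} and~\ref{subsec:unique} verify this price
response for non-unique and unique dual optima. We use three standard facts.

\begin{lemma}[Standard estimates]\label{lem:standard}
Let $Z_1,\dots,Z_n$ be i.i.d.\ copies of the bounded request $Z$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=1pt]
\item The Lipschitz constant of
$\lambda\mapsto\sum_{t\le n}(V_t-A_t\cdot\lambda)^+-nf(\lambda)$ exceeds
$x\sqrt n$ with probability at most $Ce^{-cx^2}$.
\item Let $T\ge\max(n,2)$. With probability at least $1-T^{-3}$, every Boolean
combination $\cH$ of four half-spaces contains at most
$C(n\Prob(Z\in\cH)+\log T)$ of the points $Z_t$.
\item Consider a sum of $n$ bounded i.i.d.\ vectors in a fixed dimension whose
covariance has eigenvalues at least $c$. Its probability of lying in any convex
set is within $C/\sqrt n$ of that of the Gaussian with the same mean and
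covariance.
\end{enumerate}
\end{lemma}

Part (i) is \citet[Theorem~2.14.9]{VaartWellner1996}, applied to the bounded
VC-subgraph classes $\{a_i\1\{v>a\cdot\lambda\}\}_\lambda$. Part (ii) is the
relative Vapnik--Chervonenkis inequality
\citep[Theorem~5.1]{BoucheronEtAl2005}. Part (iii) is the multivariate
Berry--Esseen theorem \citep{Bentkus2003}.

\section{Proof of the Main Lower Bound}\label{sec:lower}

Throughout this section, Assumptions~\ref{ass:density} and~\ref{ass:two} hold,
and $|b-T\rho|\le\beta\sqrt T$ for a fixed $\beta$. By conditioning on the random
seed, it suffices to consider deterministic policies.

\subsection{Fair coins inside the arrivals}\label{subsec:coins}

For $\lambda,\lambda'\in\Lambda$, we have $\E J(Z;\lambda,\lambda')=0$, because
$D$ is constant on $\Lambda$. Applying this on a countable dense subset gives
\begin{equation}
        \text{almost surely, $V-A\cdot\lambda$ is nonnegative on all of $\Lambda$
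        or nonpositive on all of $\Lambda$.}
        \label{eq:onesign}
\end{equation}
If $\lambda_i^*>0$, then $\E[A_i\1\{V>A\cdot\lambda^*\}]=\rho_i>0$. So
$V>A\cdot\lambda^*$ with positive probability. On that event
$V\ge\max_{\lambda\in\Lambda}A\cdot\lambda$, and equality has probability zero.
Hence, for some $\tau_0>0$, the convex set
\[
        G=\{(v,a):v-a\cdot\lambda\ge\tau_0
        \text{ whenever }\dist(\lambda,\Lambda)\le\tau_0\}
\]
has positive probability. Let
$U=\{\lambda\ge0:\dist(\lambda,\Lambda)\le\tau_0\}$. We take $\tau_0$ so small
that $U\subseteq\mathcal P$ and that two coordinates of $\lambda^*$ exceed
$2\tau_0$.

Fix a resource $j$, and put $\mathbf e=(0,e_j)$. Let $p_G$ be the density of $Z$
multiplied by $\1_G$. Translation is continuous in $L^1$, so for a small constant
$\gamma>0$ the function
\[
        p_0(z)=\min\{p_G(z+\gamma\mathbf e),\,p_G(z-\gamma\mathbf e)\}
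\]
has integral $\alpha>0$. Also,
$\frac12p_0(z-\gamma\mathbf e)+\frac12p_0(z+\gamma\mathbf e)\le p_G(z)$. We may
therefore generate the requests from i.i.d.\ triples $(I_t,Z_t^0,\zeta_t)$ as
\[
        Z_t=Z_t^0+\gamma\,\xi_t\,\mathbf e,\qquad \xi_t=I_t\zeta_t .
\]
Here $I_t$ is Bernoulli with mean $\alpha$, and $\zeta_t$ is a fair sign
independent of $(I_t,Z_t^0)$. Given $I_t=1$, the point $Z_t^0=(V_t^0,A_t^0)$ has
density $p_0/\alpha$, so that $Z_t^0\pm\gamma\mathbf e\in G$. Given $I_t=0$, it
follows the normalized remainder of the law of $Z$. Let $\cF_t$ be generated by
the first $t$ triples, and let $\mathcal G$ be generated by
$(I_t,Z_t^0)_{t\le T}$.

Let $\hD^0$ be the function $\hD$ formed from the points $Z_t^0$, and let
$S=\sum_t\xi_t$. Requests in $G$ have positive margin throughout $U$. Therefore
\begin{equation}
        \hD(\lambda)=\hD^0(\lambda)-\gamma S\lambda_j,\qquad\lambda\in U .
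        \label{eq:shift}
\end{equation}
For $y\in\R$, let $\lambda(y)$ be the least-norm minimizer of
$\hD^0(\lambda)-\gamma y\lambda_j$ over $U$. It is $\mathcal G$-measurable.
Adding the optimality inequalities for two values of $y$ shows that
$\lambda_j(y)$ is nondecreasing in $y$. The price $\hl=\lambda(S)$ minimizes
$\hD$ over $U$, and it is a symmetric function of the $T$ triples.

For a given policy, define
\[
        \cR=\hD(\hl)-\sum_tV_tx_t\ge0,\qquad R=\E\,\cR .
\]
By convexity and compactness, $D(\lambda)-F(\rho)\ge c\dist(\lambda,\Lambda)$ on
$\R_+^d\setminus U$. Lemma~\ref{lem:standard}(i) then shows that
$\hD(\hl)=\OPT_T(b)$ with probability at least $1-Ce^{-cT}$. The difference is
always at most $CT$. For large $T$, the regret of the policy is therefore at
least $R-1$.

\subsection{A responsive price forces regret}\label{subsec:response}

\begin{proposition}[Price response]\label{prop:response}
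Fix constants $c_0,M,\tau>0$. Suppose that there are a resource $j$, a
deterministic interval $[p,p+r]$ with $r>0$, and a permutation-invariant event
$\cE\in\mathcal G$ with $\Prob(\cE)\ge c_0$, such that on $\cE$:
\begin{enumerate}[label=\textup{(R\arabic*)},leftmargin=3em,itemsep=1pt]
\item $\lambda_j(-M\sqrt T)\le p$ and $\lambda_j(M\sqrt T)\ge p+r$;
\item whenever $\lambda_j(y-1)<p+r$ and $\lambda_j(y+1)>p$, the vector
$\lambda(y-1)+\lambda(y+1)$ has two coordinates that are at least $\tau$.
\end{enumerate}
If $T\ge T_0$, then
\[
        \Reg_T^*(b)\ge c\,\bigl(r\sqrt T/\log T\bigr)^{1/2}-1 .
\]
The constants $c$ and $T_0$ depend only on the instance and on
$\beta,c_0,M,\tau$.
\end{proposition}

\begin{proof}
Fix a policy. We must show that $R\ge c(r\sqrt T/\log T)^{1/2}$. Since $U$ is
bounded, (R1) gives $r\le C$. We may therefore assume that
\begin{equation}
        R\le C\,T^{1/4}/\sqrt{\log T}.
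        \label{eq:wlog}
\end{equation}

\smallskip
\noindent\emph{Step 1: Freeze the policy.}
By \eqref{eq:identity}, there is a deterministic $0\le t_0\le T/2$ with
\[
        \E\,\ell(Z_{t_0+1},x_{t_0+1},\hl)\le2R/T .
\]
Let $\phi(z)$ be the decision that the policy would take in period $t_0+1$ if the
request were $z$. The rule $\phi$ is determined by $\cF_{t_0}$. Since $\hl$ is
symmetric, $\E\,\ell(Z_t,\phi(Z_t),\hl)\le2R/T$ for every $t>t_0$.

Let $\mathcal N=\{t>t_0:x_t\ne\phi(Z_t)\}$ be the set of deviations, and let
$N=|\mathcal N|$. Because
$\ell(z,0,\lambda)+\ell(z,1,\lambda)=|v-a\cdot\lambda|$,
\begin{equation}
        \E\sum_{t\in\mathcal N}|V_t-A_t\cdot\hl|\le3R .
        \label{eq:devcost}
\end{equation}
The excess consumption of the frozen policy is
\[
        Y=\sum_{t\le t_0}A_tx_t+\sum_{t>t_0}A_t\phi(Z_t)-b .
\]
It satisfies $|Y_i|\le L_i+\bar zN$ for every $i$.

Rejecting a request in $G$ loses at least $\tau_0$. By Markov's inequality,
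outside an $\cF_{t_0}$-event of probability $CR/T$, the rule $\phi$ accepts a
fresh request with probability at least $\Prob(Z\in G)/2$. The conditional
covariance of $A\phi(Z)$ then has eigenvalues at least $c$, since a bounded
density puts little mass near any hyperplane. For $i\ne k$ and $h>0$,
Lemma~\ref{lem:standard}(iii) and \eqref{eq:wlog} give
\begin{equation}
        \Prob(|Y_i|\le h,\ |Y_k|\le h)\le C\bigl(h^2/T+T^{-1/2}\bigr).
        \label{eq:smallball}
\end{equation}

\smallskip
\noindent\emph{Step 2: Weight each path by the influence of the last coin.}
Let $\psi(x)=\min\{r,(x-p)^+\}$ and $\Psi=\psi(\hl_j)\in[0,r]$. With
$S'=S-\xi_T$, define
\[
        w=\tfrac12I_T\bigl[\psi(\lambda_j(S'+1))-\psi(\lambda_j(S'-1))\bigr]
        \in[0,r].
\]
This is the average of $\xi_T\Psi$ over the sign $\zeta_T$. For $1\le s\le T$, let
$\bar\xi_s$ be the mean of the last $s$ variables $\xi_t$. By symmetry,
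$\E[w\mid\cF_{T-s}]=\E[\bar\xi_s\Psi\mid\cF_{T-s}]$. Since $\bar\xi_s$ has
conditional mean zero and variance at most $1/s$,
\begin{equation}
        s\,\E[w\mid\cF_{T-s}]^2\le\Var(\Psi\mid\cF_{T-s})\le r^2 .
        \label{eq:bessel}
\end{equation}
In particular, $\E w\le r/\sqrt T$.

Symmetry also gives $\E[w\1_\cE]=T^{-1}\E[S\Psi\1_\cE]$. Given $\mathcal G$, the
variable $S$ is a sum of $\sum_tI_t$ fair signs. On $\cE$, monotonicity and (R1)
yield
\[
        \E[S\Psi\mid\mathcal G]
        =\tfrac12\E\bigl[|S|\{\psi(\lambda_j(|S|))-\psi(\lambda_j(-|S|))\}
        \bigm|\mathcal G\bigr]
        \ge\tfrac12M\sqrt T\,r\,\Prob(|S|\ge M\sqrt T\mid\mathcal G).
\]
With probability tending to one, $\sum_tI_t\ge\alpha T/2$, and then the last
conditional probability is bounded below. Hence, for a constant $c_1>0$,
\begin{equation}
        \E[w\1_\cE]\ge c_1r/\sqrt T .
        \label{eq:weightlower}
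\end{equation}

\smallskip
\noindent\emph{Step 3: The weighted paths contain many deviations.}
Work on $\cE\cap\{w>0\}$. One of the prices $\lambda(S'\pm1)$ is $\hl$. The other
minimizes $\hD(\lambda)\pm2\gamma\lambda_j$ over $U$, so its $\hD$-value is at most
$\hD(\hl)+C$. By \eqref{eq:identity},
\[
        \bigl(\lambda(S'-1)+\lambda(S'+1)\bigr)\cdot L\le2\cR+C .
\]
Since $w>0$, condition (R2) applies with $y=S'$. Two resources $i$ therefore
satisfy $|Y_i|\le C(N+\cR+1)$.

Let $\kappa>0$ be a small constant, chosen below; in this step $C$ does not depend
on $\kappa$. Put $h=C_1\kappa\sqrt T$, where $C_1$ is a large constant. For large
$T$, every path in $\cE\cap\{w>0\}$ satisfies at least one of
\begin{equation}
        N>\kappa\sqrt T,\qquad
        \cR>\kappa\sqrt T,\qquad
        \max(|Y_i|,|Y_k|)\le h\ \text{ for some }i\ne k .
        \label{eq:three}
\end{equation}
We show that the last two alternatives carry little weight.

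Fix $i\ne k$, and let $\chi(y)=\min\{1,(3-\max(|y_i|,|y_k|)/h)^+\}$. By
\eqref{eq:smallball}, for large $T$,
\[
        q:=\Prob\bigl(\max(|Y_i|,|Y_k|)\le4h\bigr)\le C\kappa^2 .
\]
Let $Y^-=Y-A_T\phi(Z_T)$, which does not depend on $\zeta_T$. For large $T$, we
have $\chi(Y^-)=1$ whenever $\max(|Y_i|,|Y_k|)\le h$, and
$\E|\chi(Y^-)-\chi(Y)|\le Cq/h$. The variable $\Psi\chi(Y)$ is symmetric in the
last $T-t_0\ge T/2$ triples. Therefore
\begin{align}
        \E\bigl[w\1\{\max(|Y_i|,|Y_k|)\le h\}\bigr]
        &\le\E[w\chi(Y^-)]=\E[\xi_T\Psi\chi(Y^-)]\notag\\
        &\le\E[\bar\xi_{T-t_0}\Psi\chi(Y)]+Crq/h\notag\\
        &\le r\sqrt{2q/T}+Crq/h\ \le\ C\kappa\,r/\sqrt T .
        \label{eq:square}
\end{align}
This is where two resources matter: with only one, $q$ would have order $\kappa$,
and $rq/h$ would not be small. Fix $\kappa$ so that the sum of \eqref{eq:square}
over all pairs is at most $c_1r/(4\sqrt T)$.

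Next let $s_0=\lceil\kappa'\sqrt T\rceil$, where $\kappa'\le c_1\kappa/16$ is a
small constant. Changing the last $s_0$ triples changes both $\min_U\hD$ and the
policy's reward by at most $Cs_0$. For small $\kappa'$, the event
$\cR>\kappa\sqrt T$ therefore implies
$\E[\cR\mid\cF_{T-s_0}]>\kappa\sqrt T/2$. By \eqref{eq:bessel}, Markov's
inequality, and \eqref{eq:wlog},
\[
        \E\bigl[w\1\{\cR>\kappa\sqrt T\}\bigr]
        \le\frac r{\sqrt{s_0}}\cdot\frac{2R}{\kappa\sqrt T}
        \le\frac{c_1r}{4\sqrt T}
\]
for large $T$. By \eqref{eq:weightlower}, the first alternative in
\eqref{eq:three} has weight at least $c_1r/(2\sqrt T)$. Thus
\begin{equation}
        \E[wN]\ge c_1\kappa r/2 .
        \label{eq:many}
\end{equation}

\smallskip
\noindent\emph{Step 4: Few deviations on the weighted paths are cheap.}
For each $s\in\{s_0,2s_0,4s_0,\dots\}$ with $s<T$, let $\mathcal T_s$ be the block
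of periods $t\ge1$ with $T-2s<t\le T-s$. Write $\E_s$ for expectation given
$\cF_{T-s}$, and define
\[
        w_s=\E_sw,\qquad
        \bar\lambda=\E_s\hl,\qquad
        \mu=\E_s\bigl[(\hl-\bar\lambda)\sgn(\hl_j-\bar\lambda_j)\bigr].
\]
Then $\mu_j=\E_s|\hl_j-\bar\lambda_j|$. The function $\psi$ is $1$-Lipschitz with
range $[0,r]$, so \eqref{eq:bessel} gives
\begin{equation}
        s\,w_s^2\le\E_s\bigl(\Psi-\psi(\bar\lambda_j)\bigr)^2\le r\mu_j .
        \label{eq:spread}
\end{equation}

Let $m>0$. When $w_s>0$, call $t\in\mathcal T_s$ \emph{cheap} if
$\E_s|V_t-A_t\cdot\hl|\le mw_s$. The request $Z_t$ is $\cF_{T-s}$-measurable. By
Jensen's inequality and the triangle inequality, a cheap request lies in
\[
        \cH_s=\{(v,a):|v-a\cdot\bar\lambda|\le mw_s,\ |a\cdot\mu|\le2mw_s\}.
\]
Integrate the bounded density first over $v$ and then over $a_j$. By
\eqref{eq:spread}, the law of $Z$ gives $\cH_s$ mass at most
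\[
        C\,m^2w_s^2/\mu_j\le C\,m^2r/s .
\]
The set $\cH_s$ depends on the requests in the block, but
Lemma~\ref{lem:standard}(ii) holds for all such sets at once. Outside an event of
probability $T^{-3}$, the block thus has at most $C(m^2r+\log T)$ cheap periods.

Every other period of the block satisfies
$w_s\le m^{-1}\E_s|V_t-A_t\cdot\hl|$. Since $\mathcal N\cap\mathcal T_s$ is
$\cF_{T-s}$-measurable,
\[
        \E\bigl[w\,|\mathcal N\cap\mathcal T_s|\bigr]
        \le C(m^2r+\log T)\,\E w+rT^{-2}
        +\frac1m\,\E\sum_{t\in\mathcal N\cap\mathcal T_s}|V_t-A_t\cdot\hl| .
\]
There are $O(\log T)$ blocks, and they cover all but the last $s_0$ periods.
Summing, and using \eqref{eq:devcost} and $\E w\le r/\sqrt T$, we obtain
\[
        \E[wN]\le\frac r{\sqrt T}\bigl(s_0+Cm^2r\log T+C(\log T)^2\bigr)
        +\frac{3R}m .
\]
Choose $m^2=c_2\sqrt T/(r\log T)$ with $c_2$ small. For large $T$, the first term
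is at most $c_1\kappa r/4$. Comparison with \eqref{eq:many} gives
\[
        R\ge\frac{c_1\kappa}{12}\,mr=c\,\bigl(r\sqrt T/\log T\bigr)^{1/2}.
        \qedhere
\]
\end{proof}

\subsection{Verification when the dual optimum is not unique}\label{subsec:nonunique}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\lambda^*$ and its midpoint with another point of $\Lambda$. Label these two
points $\lambda^-$ and $\lambda^+$, and choose $j$, so that
$\lambda_j^-<\lambda_j^+$. By Assumption~\ref{ass:two}, there are $i\ne j$ and
$\eta>0$ with $\lambda_i^\pm\ge\eta$. Let $[p,p+r]$ be the middle third of
$[\lambda_j^-,\lambda_j^+]$. Then $p\ge r$, and $r$ is a positive constant.

Let $\iota_t=\1\{V_t^0>A_t^0\cdot\lambda^*\}$, which also equals
$\1\{V_t>A_t\cdot\lambda^*\}$. Put $X=\sum_t\iota_tA_t^0-b$ and
$X(y)=X+\gamma ye_j$. For all $\lambda$,
\[
        \hD^0(\lambda)-\gamma y\lambda_j\ge\sum_t\iota_tV_t^0-X(y)\cdot\lambda .
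\]
Each $Z_t^0$ equals $Z_t$ or lies in $G$. By \eqref{eq:onesign}, equality
therefore holds on $\Lambda$ almost surely. The optimality of $\lambda(y)$ gives
\begin{equation}
        X(y)\cdot\bigl(\lambda(y)-\lambda^\pm\bigr)\ge0 .
        \label{eq:support}
\end{equation}

The optimality conditions at $\lambda^*$ give $\E[\iota_tA_t]\le\rho$. Call a
resource \emph{tight} if its coordinate holds with equality, and \emph{slack}
otherwise. Every price in $\Lambda$ vanishes on slack resources, so $i$ and $j$
are tight. Let $\cE$ be the event that
\[
        \sqrt T\le X_k\le2\sqrt T\ \text{ for tight }k\ne j,\qquad
        X_k\le0\ \text{ for slack }k,\qquad
        |X_j|\le C_0\sqrt T .
\]
The vector $\iota_tA_t$ has nonsingular covariance. It has the same mean as
$\iota_tA_t^0$ and agrees with it outside coordinate $j$. By
Lemma~\ref{lem:standard}(iii) and Chebyshev's inequality, $\Prob(\cE)\ge c_0>0$
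for a large constant $C_0$ and all large $T$.

On $\cE$, the coordinates other than $j$ contribute at most $C\sqrt T$ to the left
side of \eqref{eq:support}. Hence
$X_j(y)(\lambda_j(y)-\lambda_j^\pm)\ge-C\sqrt T$. Taking $y=\pm M\sqrt T$ with $M$
large proves (R1).

For (R2), suppose that $\lambda_j(y-1)<p+r$ and $\lambda_j(y+1)>p$. Coordinate $j$
of $\lambda(y+1)$ is then at least $r$. If $X_j(y)\ge0$, set $y'=y-1$ and
$\lambda'=\lambda^+$. Otherwise set $y'=y+1$ and $\lambda'=\lambda^-$. In both
cases $X_j(y')(\lambda_j(y')-\lambda_j')\le C$. By \eqref{eq:support},
\[
        2\sqrt T\sum_{k\ne j}\lambda_k(y')
        \ge\sum_{k\ne j}X_k\lambda_k(y')
        \ge\sum_{k\ne j}X_k\lambda_k'-C
        \ge\eta\sqrt T-C .
\]
For large $T$, some $k\ne j$ has $\lambda_k(y')\ge\eta/(4d)$. Thus (R2) holds with
$\tau=\min\{r,\eta/(4d)\}$. Proposition~\ref{prop:response} completes the proof.
\end{proof}

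\subsection{Verification when the dual optimum is unique}\label{subsec:unique}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(b)]
We may assume that $\Gamma_T$ exceeds a large constant, since otherwise the claim
holds by the choice of $C$. If $\Lambda$ is not a singleton, the claim follows
from part~(a) and $\Gamma_T\le C\sqrt T$. So let $\Lambda=\{\lambda^*\}$. Every
price in $U$ then has two coordinates that are at least $\tau_0$, and (R2) is
automatic.

Write $g=D-F(\rho)$. Let $\lambda^\circ$ attain the maximum in \eqref{eq:gamma},
and put
\[
        \varrho=|\lambda^\circ-\lambda^*|,\qquad
        \eps=\frac{\varrho}{\Gamma_T}=\frac{g(\lambda^\circ)}\varrho+T^{-1/2},
        \qquad n=\lfloor\eps^{-2}\rfloor\le T .
\]
Since $\varrho\le C$ and $\Gamma_T$ is large, $\eps$ and $g(\lambda^\circ)$ are
small. Hence $n$ is large, $\frac12\le\eps\sqrt n\le1$, and $\lambda^\circ\in U$.
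For $\lambda\in U$ and $x=|\lambda-\lambda^*|$, definition \eqref{eq:gamma} gives
\begin{equation}
        ng(\lambda)\ge\sqrt n\Bigl(\frac{x^2}{2\varrho}-x\Bigr),
        \qquad
        ng(\lambda^\circ)\le\varrho\sqrt n .
        \label{eq:record}
\end{equation}

We apply Proposition~\ref{prop:response} with horizon $n$ and capacity $n\rho$.
Choose $j$ with $|\lambda_j^\circ-\lambda_j^*|\ge\varrho/\sqrt d$, and let
$[p,p+r]$ be the middle third of the interval between these two numbers. Let $\cE$
be the event that $\hD^0-nD$ is $C_0\sqrt n$-Lipschitz on $U$. By
\eqref{eq:shift}, Lemma~\ref{lem:standard}(i), and $\E S^2\le n$, we have
$\Prob(\cE)\ge1/2$ for a large constant $C_0$.

On $\cE$, inequality \eqref{eq:record} yields
\[
        \hD^0(\lambda)-\hD^0(\lambda^*)
        \ge\sqrt n\Bigl(\frac{x^2}{2\varrho}-(1+C_0)x\Bigr)\ge-C\varrho\sqrt n,
        \qquad\lambda\in U,
\]
and $\hD^0(\lambda^\circ)-\hD^0(\lambda^*)\le C\varrho\sqrt n$. So both
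$\lambda^*$ and $\lambda^\circ$ minimize $\hD^0$ over $U$ to within
$C\varrho\sqrt n$. By the optimality of $\lambda(y)$,
\[
        \gamma y\,(\lambda_j(y)-\lambda_j')\ge-C\varrho\sqrt n,
        \qquad\lambda'\in\{\lambda^*,\lambda^\circ\}.
\]
Since $r\ge\varrho/(3\sqrt d)$, condition (R1) holds with a constant $M$. Finally,
$r\sqrt n\ge c\varrho/\eps=c\,\Gamma_T$. Proposition~\ref{prop:response} gives
$\Reg_n^*(n\rho)\ge c\sqrt{\Gamma_T/\log T}-1$.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Re-solving}\label{subsec:resolve}

The upper bound in Theorem~\ref{thm:main}(b) follows the familiar martingale
analysis of re-solving \citep{JasinKumar2012,BalseiroBesbesPizarro2024}. We give
the argument to obtain the dependence on $\Gamma_T$.

With $s$ periods remaining, the policy holds a budget $B_s$, starting from
$B_T=T\rho$. Let $\rho_s=B_s/s$, and let $\lambda^s$ be an optimal fluid price for
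$\rho_s$. The policy accepts if and only if $V>A\cdot\lambda^s$. It removes from
the budget both the realized consumption and the fluid slack
$\rho_s+\nabla f(\lambda^s)\ge0$. It stops and rejects everything once
$|\rho_s-\rho|>\min_i\rho_i/2$ or $s<s_1$, where $s_1$ is a constant with
$(s_1-1)\min_i\rho_i\ge2\bar z$. Before stopping, every request fits. After
stopping, we keep $\rho_s$ fixed at its last value.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}(b)]
While the policy runs, its expected budget use is $\rho_s$. Thus $\rho_s$ is a
martingale with increments $O(1/s)$, so $\E\rho_s=\rho$ and
$\E|\rho_s-\rho|^2\le C/s$.

A running period has expected reward $F(\rho_s)$, by complementary slackness. With
$x=|\lambda^s-\lambda^*|$, definition \eqref{eq:gamma} gives
\begin{align*}
        F(\rho_s)-F(\rho)-\lambda^*\cdot(\rho_s-\rho)
        &=D(\lambda^s)-F(\rho)+(\rho_s-\rho)\cdot(\lambda^s-\lambda^*)\\
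        &\ge x^2/\Gamma_T-x\bigl(T^{-1/2}+|\rho_s-\rho|\bigr).
\end{align*}
Minimizing over $x$, the conditional expected reward is at least
\[
        F(\rho)+\lambda^*\cdot(\rho_s-\rho)
        -C\,\Gamma_T\bigl(T^{-1}+|\rho_s-\rho|^2\bigr).
\]
For large $C$ this also holds in a stopped period with $s\ge s_1$, because then
$|\rho_s-\rho|\ge c$ and the expression is negative. Taking expectations and
summing gives total reward at least $TF(\rho)-C\,\Gamma_T\log T$. The bound for
$n\le T$ follows from $\Gamma_n\le\Gamma_T$.
\end{proof}

\subsection{A degenerate instance with exponent \texorpdfstring{$1/4$}{1/4}}

\begin{proof}[Proof of Proposition~\ref{prop:quarter}]
Let $X(t)=\sum_{k\le t}(A_k-\E A)$ and $M_t=\max\{0,X_1(t),X_2(t)\}$. Evaluating
$\hD$ at $0$, $e_1$, and $e_2$ gives
\begin{equation}
        \OPT_T(T\,\E A)\le\sum_tV_t-M_T .
        \label{eq:exopt}
\end{equation}

We first describe a policy that ignores the capacity constraints. Put
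\[
        s_k=\lceil2^{-k}T\rceil,\qquad
        \omega_k=C_0\sqrt{s_k\log T},\qquad
        \delta_k=C_1(\log T/s_k)^{1/4}.
\]
Let $K$ be the last index with $\delta_K\le1$, so that $s_K=O(\log T)$. Phase
$k\le K$ runs from $s_k$ to $s_{k+1}$ remaining periods. Its target is
$\theta_k=M_{T-s_k}-\omega_k$. Let $Q$ be the running sum of $\min(A_1,A_2)$ over
rejected requests. A request in phase $k$ is \emph{eligible} if
$V-\min(A_1,A_2)\le\delta_k$. The policy rejects eligible requests while
$Q<\theta_k$. It accepts all other requests, including those after phase $K$.

A request is eligible with probability at least $c\delta_k^2$. Choose $C_0$ and
then $C_1$ large. By the Hoeffding and Chernoff bounds, with probability at least
$1-1/T$,
\[
        M_T-2\omega_k\le\theta_k\le M_T\qquad(0\le k\le K),
\]
and each phase $k\ge1$ has at least $2\omega_{k-1}+1$ eligible requests. The
complementary event contributes $O(1)$ to regret, so we work on this event.

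We have $\theta_0<0$, and each rejection raises $Q$ by between $1$ and $2$. By
induction, each phase $k\ge1$ reaches its target with at most $2\omega_{k-1}+1$
rejections. At the end, $M_T-C\log T\le Q\le M_T+2$. The rejected reward is at most
\[
        Q+\sum_{k=1}^K\delta_k(2\omega_{k-1}+1)\le M_T+C\,T^{1/4}(\log T)^{3/4}.
\]
Each capacity is exceeded by at most $M_T-Q\le C\log T$. A feasible policy follows
these decisions until the first acceptance that does not fit, and then rejects
everything. Each request uses at least one unit of each resource, so this loses
only $O(\log T)$ more. Comparison with \eqref{eq:exopt} proves the claim.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

With finitely many consumption directions, many requests can be nearly
indifferent along a whole segment of prices. A policy can use them to correct its
consumption before it knows the price. A joint density makes such requests
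scarce. With two priced resources, polylogarithmic regret is then equivalent to
second-order dual growth up to logarithmic factors, and dual non-uniqueness alone
forces polynomial regret.

Several questions remain. Theorem~\ref{thm:main} does not locate the regret of a
given distribution between $\sqrt{\Gamma_T}$ and $\Gamma_T$, and our sharpness
statements leave logarithmic gaps. We do not know whether the exponent in
Theorem~\ref{thm:convex}(a) persists, along a sequence of horizons, for arbitrary
bounded densities. Finally, in network models each request uses only a few
resources, so its law is singular even when the amounts are continuous. It would
be useful to know which networks admit polylogarithmic regret under degeneracy.

\appendix

\section{Worst-case capacities for convex supports}\label{app:convex}

\subsection{Proof of Theorem~\ref{thm:convex}(a) and (b)}

The prices at which every request is acceptable form the closed convex set
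\[
        \mathcal K=\{\lambda\in\R^d:a\cdot\lambda\le v
        \text{ for all }(v,a)\in\mathcal S\}.
\]
It has the origin in its interior, and $\mathcal K\cap\R_+^d$ is bounded. So its
boundary meets the open positive orthant. Fix a point $\lambda^0$ in this
intersection, and a point $z^0\in\mathcal S$ with $v^0=a^0\cdot\lambda^0$. For
small $\delta>0$, define
\begin{gather*}
        \lambda^\delta=(1+\delta)\lambda^0,\qquad
        \mathcal C_\delta=\{z\in\mathcal S:v\le(1+2\delta)\,a\cdot\lambda^0\},\\
        \pi_\delta=\Prob(Z\in\mathcal C_\delta),\qquad
        \|u\|=\max_{z\in\mathcal C_\delta}|a\cdot u|/\delta .
\end{gather*}

\begin{lemma}[Cap geometry]\label{lem:cap}
There are constants $\kappa,c>0$ such that the following hold for all small
$\delta$, with $\mathcal B=\{u:\|u\|\le\kappa\}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em,itemsep=1pt]
\item $\|u\|\ge c|u|$ for all $u$, and $\lambda^\delta+\mathcal B\subset\R_+^d$.
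\item $v>a\cdot(\lambda^\delta+u)$ for $u\in\mathcal B$ and
$z\in\mathcal S\setminus\mathcal C_\delta$.
\item $\E J(Z;\lambda^\delta+u,\lambda^\delta+u')\ge c\,\delta\pi_\delta$ for
$u,u'\in\mathcal B$ with $\|u-u'\|\ge\kappa/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m_u(z)=(v-a\cdot(\lambda^\delta+u))/\delta$. This function is linear in $z$.
On $\mathcal C_\delta$, we have $|m_0|\le C$ and $|m_u-m_0|\le\|u\|$.

Shrink a fixed ball inside $\mathcal S$ toward $z^0$ by a factor of order
$\delta$. This shows that $\mathcal C_\delta$ contains a ball of radius $c\delta$
whose center $z^c$ has $m_0(z^c)=0$. Hence $\|u\|\ge c|u|$, and (i) follows for
small $\kappa$.

For small $\kappa$ and $u\in\mathcal B$, the function $m_u$ is negative at $z^0$.
It is positive at the points of $\mathcal S$ with
$v=(1+2\delta)a\cdot\lambda^0$. The segment from $z^0$ to any
$z\in\mathcal S\setminus\mathcal C_\delta$ passes through such a point. Linearity
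gives (ii).

For (iii), let $\bar m=m_{(u+u')/2}$ and $k(z)=a\cdot(u-u')/(2\delta)$. Then
$J=\delta(|k|-|\bar m|)^+$. Moving $z^c$ by at most $\kappa\delta$ in the $v$
direction gives a point $z^1$ with $\bar m(z^1)=0$. For small $\kappa$, it is
still the center of a ball of radius $c\delta$ in $\mathcal C_\delta$. Choose
$z^2\in\mathcal C_\delta$ with $|k(z^2)|\ge\kappa/8$.

For $\theta\le1/2$, the point $(1-\theta)z^1+\theta z^2$ has
$|\bar m|\le C\theta$ and is the center of a ball of radius $c\delta/2$ in
$\mathcal C_\delta$. If $\theta$ is a small constant, moving it in the $v$
direction gives $z^3\in\mathcal C_\delta$ with
\[
        \bar m(z^3)=0,\qquad k(z^3)=(1-\theta)k(z^1)+\theta k(z^2).
\]
So one of $z^1,z^3$ has $\bar m=0$ and $|k|\ge\theta\kappa/16$. Shrink
$\mathcal C_\delta$ toward that point by a small constant factor. Since $k$ and
$\bar m$ are bounded by $C$ on $\mathcal C_\delta$, the resulting set has
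$|k|-|\bar m|\ge c$. By the density bounds, its probability is at least
$c\pi_\delta$.
\end{proof}

Let $r_\delta=\max_{u\in\mathcal B}|u|$, so that $c\delta\le r_\delta\le C$. The
ratio $\delta\pi_\delta/r_\delta$ is positive and continuous in $\delta$, and it is
at most $C\pi_\delta\to0$. For large $T$, we can therefore choose
$\delta=\delta_T\to0$ such that
\begin{equation}
        H:=T\delta\pi_\delta=r_\delta\sqrt T .
        \label{eq:scale}
\end{equation}
In particular, $T\pi_\delta\ge c\sqrt T$. Set
$b_T=T\,\E[A\1\{V>A\cdot\lambda^\delta\}]=T\,\E A-O(T\pi_\delta)$.

\begin{lemma}[Regret at the matched scale]\label{lem:matched}
For all large $T$, we have $\Reg_T^*(b_T)\ge c\,r_\delta\sqrt T$.
\end{lemma}

\begin{proof}
Let $\iota_t=\1\{V_t>A_t\cdot\lambda^\delta\}$ and $W=\sum_t\iota_tA_t-b_T$. Then
\begin{equation}
        \hD(\lambda^\delta+u)-\hD(\lambda^\delta)=-W\cdot u+Q(u),
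        \qquad Q(u)=\sum_t\ell(Z_t,\iota_t,\lambda^\delta+u)\ge0 .
        \label{eq:local}
\end{equation}
With probability tending to one, at most $2T\pi_\delta$ requests lie in
$\mathcal C_\delta$. By Lemma~\ref{lem:cap}(ii), we then have $Q\le C_3H$ on
$\mathcal B$. Also with probability tending to one,
\begin{equation}
        \sum_{t\le T/2}J(Z_t;\lambda^\delta+u,\lambda^\delta+u')\ge c_3H
        \quad\text{for all }u,u'\in\mathcal B\text{ with }\|u-u'\|\ge\kappa/4 .
        \label{eq:empJ}
\end{equation}
For one pair, this follows from Lemma~\ref{lem:cap}(iii) and Chebyshev's
inequality, since the variance is at most $CT\delta^2\pi_\delta=o(H^2)$. The
summands vanish outside $\mathcal C_\delta$ and are $C\delta$-Lipschitz in
$(u,u')$ for the norm $\|\cdot\|$. A net of constant size therefore gives all
pairs.

Run a policy on two arrival sequences that share the first half and have
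independent second halves. Use the same random seed, so that the first-half
decisions agree. Let $\hl,\hl'$ be minimizers of the two hindsight duals over
$\R_+^d$, and let $W,W'$ be the two noise vectors. By \eqref{eq:identity} and
\eqref{eq:conflict}, twice the regret is at least
\begin{equation}
        \E\sum_{t\le T/2}J(Z_t;\hl,\hl').
        \label{eq:twocopy}
\end{equation}

Choose $u^*\in\mathcal B$ with $|u^*|=r_\delta$, and a constant $M>3+2C_3$. The
pair $(W,W')/\sqrt T$ converges to a nonsingular Gaussian vector. So, with
probability bounded below, the estimates above hold for both sequences and
\[
        |W|\le c_3\sqrt T/2,\qquad |W'-M\sqrt T\,u^*/r_\delta|\le\sqrt T .
\]
For the first sequence, \eqref{eq:conflict} and \eqref{eq:empJ} give
$Q(u)\ge c_3H$ when $\|u\|=\kappa/4$. Thus \eqref{eq:local} is positive there, and
convexity gives $\|\hl-\lambda^\delta\|<\kappa/4$. For the second sequence,
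\eqref{eq:local} is at least $-(M+1)H/2$ when $\|u\|\le\kappa/2$. At $u^*$, it is
at most $-(M-1-C_3)H$, which is smaller. Hence
$\|\hl'-\lambda^\delta\|>\kappa/2$.

The segment $[\hl,\hl']$ thus has a subsegment in $\lambda^\delta+\mathcal B$ of
$\|\cdot\|$-length at least $\kappa/4$. By \eqref{eq:empJ}, the sum in
\eqref{eq:twocopy} is at least $c_3H$ on this event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(a)]
Take an interior point of $\mathcal K$ that is close to a boundary point in the
open orthant. The largest ball in $\mathcal K$ around it touches the boundary in
the open orthant. Let $\lambda^0$ be a touching point, and let $\nu$ be the outer
unit normal of the ball there.

For small $u\perp\nu$, the points $\lambda^0\pm u-C|u|^2\nu$ lie in the ball. Hence
$|a\cdot u|\le v-a\cdot\lambda^0+C|u|^2$ on $\mathcal S$. For $|u|=\sqrt\delta$,
this gives $|a\cdot u|\le C\delta$ on $\mathcal C_\delta$, and so
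$r_\delta\ge c\sqrt\delta$. It also shows that the component of $a$ orthogonal to
$\nu$ is $O(\sqrt\delta)$ on $\mathcal C_\delta$. Given $a$, the reward lies in an
interval of length $C\delta$. Thus $\pi_\delta\le C\delta^{(d+1)/2}$. By
\eqref{eq:scale},
\[
        r_\delta/\sqrt T=\delta\pi_\delta\le C\delta^{(d+3)/2}\le Cr_\delta^{d+3}.
\]
Hence $r_\delta\ge cT^{-1/(2d+4)}$, and Lemma~\ref{lem:matched} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(b)]
If $\mathcal S$ is a polytope, then $\mathcal K$ is a polyhedron. Since $d\ge2$,
its boundary contains a segment $[\lambda^0-u,\lambda^0+u]$ in the open orthant,
with $u\ne0$. Then $|a\cdot u|\le v-a\cdot\lambda^0\le C\delta$ on
$\mathcal C_\delta$. Hence $r_\delta\ge c$, and Lemma~\ref{lem:matched} gives the
lower bound.

The upper bound is classical. Use an optimal fluid acceptance rule until a request
does not fit. Without stopping, the rule would earn the fluid value and exceed
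each capacity by $O(\sqrt T)$ in expectation. Every request uses at least a fixed
amount of every resource, so stopping loses $O(\sqrt T)$.
\end{proof}

In Example~2, take $\lambda^0=(1/4,1/4)$. The cap is then a tetrahedron at the
vertex $(1,2,2)$, with $\pi_\delta\asymp\delta^3$. Equation \eqref{eq:scale} gives
$\delta\asymp T^{-1/8}$, so $b_T$ lies below mean demand by order $T^{5/8}$.

\subsection{Proof of Theorem~\ref{thm:convex}(c)}

In Example~3, write $a=vy$, where $y$ lies in the unit ball $\mathbb B$ centered at
$(3,\dots,3)$. The support is a truncated cone, and the density is bounded above
and below on it. Since $2\le y_i\le4$, all dual problems may be restricted to
$[0,1]^d$. For $\lambda\ne\lambda'$, let
$u=(\lambda'-\lambda)/|\lambda'-\lambda|$, and let $\cH$ be the set of $z$ whose
margins at $\lambda$ and $\lambda'$ have strictly opposite signs.

\begin{lemma}[Mass along a price segment]\label{lem:round}
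If $\lambda\ne\lambda'$ lie in $[0,1]^d$ and $\E[|A\cdot u|\1_\cH(Z)]\le\eps$,
then
\[
        J(z;\lambda,\lambda')\le C\eps^{1/(d+2)}\,|a\cdot u|\,\1_\cH(z),
        \qquad z\in\mathcal S .
\]
\end{lemma}

\begin{proof}
Let $z\in\mathcal S\cap\cH$. Let $\lambda^1$ be the point of the segment at which
its margin vanishes, and let $h\le\sqrt d$ be the distance from $\lambda^1$ to the
nearer endpoint. Then $J=h|a\cdot u|$, so it suffices to show that
$\eps\ge ch^{d+2}$. Every request whose direction $y$ satisfies
$|y\cdot\lambda^1-1|<h|y\cdot u|$ lies in $\cH$.

The hyperplane $y\cdot\lambda^1=1$ meets $\mathbb B$. Let $y^c$ be its point
nearest the center of $\mathbb B$, and let $\nu$ be a unit normal pointing weakly
toward that center. For a small constant $\kappa$, the ball contains the cylinder
\[
        y=y^c+t\nu+\eta,\qquad
        \kappa^2h^2\le t\le2\kappa^2h^2,\qquad\eta\perp\nu,\quad|\eta|\le\kappa h .
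\]
Let $u_\perp$ be the component of $u$ orthogonal to $\nu$. Since
$|y^c\cdot\nu|=1/|\lambda^1|\ge1/\sqrt d$, we have
$|y^c\cdot u|+|u_\perp|\ge c$. On a fixed fraction of the cylinder,
$|(y^c+\eta)\cdot u|\ge|y^c\cdot u|+\kappa h|u_\perp|/2$. There, for small
$\kappa$,
\[
        |y\cdot u|\ge c\kappa h,\qquad
        |y\cdot\lambda^1-1|\le2\sqrt d\,\kappa^2h^2<h|y\cdot u| .
\]
This region has volume at least $ch^{d+1}$, so $\eps\ge ch^{d+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}(c)]
The policy works in blocks. With $n\ge4$ periods and capacity $B$ remaining, the
next block has $m=\lfloor\sqrt n\rfloor$ periods. The last three or fewer requests
are rejected. Let $n'=n-m$ and $\eps_n=C_0\sqrt{\log T/n}$, with $C_0$ large.
Define the compact set
\[
        \mathcal Q=\bigcup_{|\rho'-B/n'|\le\eps_n}\
        \operatorname*{arg\,min}_{\lambda\in[0,1]^d}
        \{\rho'\cdot\lambda+f(\lambda)\}.
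\]
For two distinct points of $\mathcal Q$, the optimality conditions give
\begin{equation}
        \E[|A\cdot u|\1_\cH(Z)]=(\nabla f(\lambda')-\nabla f(\lambda))\cdot u
        \le2\eps_n .
        \label{eq:pair}
\end{equation}
Choose $\lambda^{(0)},\dots,\lambda^{(k)}\in\mathcal Q$, measurably in $B$, that
span a simplex of maximal volume in the affine hull of $\mathcal Q$. By
maximality, every point of $\mathcal Q$ has barycentric coordinates in $[-1,1]$.
During the block, the policy accepts a request if it fits and
$\sum_i(V-A\cdot\lambda^{(i)})>0$.

Let $B'$ be the capacity after the block. Let $\lambda\in[0,1]^d$ be an optimal
hindsight price for the last $n'$ requests with capacity $B'$. Weak duality at
$\lambda$ gives
\begin{equation}
        \OPT_n(B)-\OPT_{n'}(B')-\sum_{t\in\text{block}}V_tx_t
        \le\sum_{t\in\text{block}}\ell(Z_t,x_t,\lambda),
        \label{eq:block}
\end{equation}
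where the two optima use the last $n$ and $n'$ requests. By
Lemma~\ref{lem:standard}(i) and $|B-B'|\le Cm$, with probability at least
$1-T^{-3}$ the price $\lambda$ minimizes
\[
        \lambda'\mapsto(B/n')\cdot\lambda'+f(\lambda')+\eps_n|\lambda'-\lambda|
\]
over $[0,1]^d$. The subdifferential sum rule then gives $\lambda\in\mathcal Q$.

Consider a request $z$ with positive loss $\ell=|v-a\cdot\lambda|$. Suppose first
that its decision follows the sign of $\sum_i(v-a\cdot\lambda^{(i)})$. The
barycentric bound gives $\sum_i|v-a\cdot\lambda^{(i)}|\ge\ell$. At least half of
this sum comes from margins that agree with the decision. Hence
$\ell\le(2d+2)J(z;\lambda,\lambda^{(i)})$ for some $i$.

Suppose instead that the request was rejected because it did not fit. Then
$B_i\le8m$ for some resource $i$. Setting coordinate $i$ of $B/n'$ to zero shows
that $e_i\in\mathcal Q$. Since $a_i-v\ge v$, we have $\ell=J(z;\lambda,e_i)$.

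It thus suffices to bound $\sum_{t\in\text{block}}J(Z_t;\lambda,\lambda')$ for at
most $2d+1$ points $\lambda'\in\mathcal Q$. Apply Lemma~\ref{lem:standard}(ii) to
the sets $\cH\cap\{|a\cdot u|>x\}$, and integrate over $0\le x\le C$. With
probability at least $1-T^{-3}$, this and \eqref{eq:pair} give
\[
        \sum_{t\in\text{block}}|A_t\cdot u|\,\1_\cH(Z_t)
        \le C(m\eps_n+\log T)\le C\log T
\]
for all pairs in $\mathcal Q$. By Lemma~\ref{lem:round}, the right side of
\eqref{eq:block} is then at most $C\eps_n^{1/(d+2)}\log T$. The exceptional events
contribute $O(1)$ in total. Summing over blocks bounds the regret by
\[
        C+C\log T\sum_{n\le T}n^{-1/2}\eps_n^{1/(d+2)}
        \le C\,T^{1/2-1/(2d+4)}(\log T)^2,
\]
uniformly in the initial capacity.
\end{proof}

\end{document}
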